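# MAXIMUM FLOW IN LINEAR EXPECTED TIME FOR LONG INTEGER CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Orlin, and Tarjan showed that, on a machine with $O(\log n)$-bit words, a maximum flow in a network with $n$ vertices, $m$ arcs, and integer capacities at most $U$ can be found in $O(nm\log((n/m)(\log U)^{1/2}+2)+m\log_n U)$ time. The last term is the cost of reading the capacities. Later scaling algorithms, up to the recent near-linear algorithm of Wice, remove the $nm$ term but multiply the cost of reading by at least a polylogarithmic factor. This paper gives a Las Vegas algorithm that runs on the same machine in $O(N+m(\log n)^c)$ expected time, where $N=O(m+m\log_n U)$ is the number of words in the input and $c$ is a constant. The expected time is therefore linear once the average capacity has $(\log n)^{c+1}$ bits. The same bound holds for minimum cost circulations with polynomially bounded integer costs. The algorithm uses Wice's algorithm as a subroutine, but completes most scaling phases by a local search around an analytic center.

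**Key words.** maximum flow, scaling, linear time, analytic center, congestion approximator

## 1. Introduction

We study how the time to compute a maximum flow depends on the length of the capacities. Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs, where $n\le m\le n^2$. Each arc $e$ has a positive integer *capacity* $u_e\le U$. Given a source $s$ and a sink $t$, a *flow* assigns to each arc a value between $0$ and $u_e$, with inflow equal to outflow at all vertices other than $s$ and $t$. A *maximum flow* maximizes the net inflow at $t$.

We work in the *semilogarithmic model* of Ahuja, Orlin, and Tarjan [1]. A word has $O(\log n)$ bits, and arithmetic on a constant number of words takes constant time, as does drawing a random bit. Up to a constant factor, the input occupies
$$N=\sum_{e\in E}\lceil \log_n(u_e+1)\rceil$$
words. Every algorithm needs $\Omega(N)$ time in the worst case.

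Ahuja, Orlin, and Tarjan obtained a bound of $O(nm\log((n/m)(\log U)^{1/2}+2))$ with unit-cost arithmetic, and showed that the semilogarithmic model adds only $O(m\log_n U)$. Their bound is linear in the input only if the capacities are at least about $n$ words long.

Two lines of work followed. The algorithms of King, Rao, and Tarjan [11] and Orlin [15] together need $O(nm)$ arithmetic operations, and fewer suffice on structured networks [6]. These are operations on full-length numbers. Scaling algorithms instead handle a few bits at a time. Their cost per bit position fell to $O(\min\{n^{2/3},m^{1/2}\}m\log(n^2/m))$ [10], and then to $m^{1+o(1)}$ [4], [5]. Most recently, Wice [18] solved polynomially bounded instances in $m(\log n)^{O(1)}$ expected time. Combined with capacity scaling [8], [9], this gives $N(\log n)^{O(1)}$ expected time for arbitrary integers. To our knowledge, no earlier algorithm runs in linear time on general networks whose capacities have polylogarithmic length.

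We obtain an expected running time of
$$O(N+m(\log n)^c),$$
where $c$ is a large constant. The output is always correct. This keeps the optimal additive term of [1] and makes the other term near-linear. Compared with scaling and [18], it removes the whole polylogarithmic factor from $N$. It gives no improvement for polynomially bounded capacities, and it is not a strongly polynomial bound.

In § 2 we pass to a transshipment problem and state the two results that we use as subroutines. In § 3 we give a scaling algorithm in which a phase can be completed from a nearly optimal dual solution. In § 4 we show that most phases have such a solution close to an analytic center that is seldom recomputed. In § 5 we develop a local version of Wice's minimization method, whose cost depends on the distance to be traveled rather than on the dimension. In § 6 we use it to find the dual solution. The main theorem is proved in § 7, and § 8 contains some remarks.

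## 2. Transshipments and cut trees

We treat the more general problem of finding a minimum cost circulation, with integer costs $c_e$ satisfying $|c_e|\le C$, where $1\le C=n^{O(1)}$. For maximum flow, give every arc cost zero and add an arc $(t,s)$ of cost $-1$ whose capacity is a power of two between $mU$ and $4mU$.

We remove the capacities by a standard transformation [14]. Replace each arc $e=(v,w)$ by a node $e$ and two uncapacitated arcs, $(v,e)$ of cost $\max\{c_e,0\}$ and $(w,e)$ of cost $\max\{-c_e,0\}$. Node $e$ has demand $u_e$. A vertex $w$ has demand $-\sum u_e$, summed over the arcs entering $w$. The flow on $(v,e)$ represents the flow on $e$. Finally, add a root $o$ of demand zero, joined to every node in both directions by arcs of cost $D=mC$.

An optimal flow uses no root arc. Otherwise its difference from a feasible flow avoiding $o$ would contain a cycle of cost at least $2D-mC>0$, which could be removed.

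Let $p=n^{O(1)}$ be a power of two that is at least $8mC$ and at least a sufficiently large constant. From now on, $H$ denotes the network obtained as above from some subset of $E$ and its end vertices, and $M$ is its number of arcs. It is strongly connected and has at most $p$ nodes and $p$ arcs. A *flow* on $H$ is a nonnegative arc function $f$, and $\operatorname{div}f$ is its vector of net inflows.

A *potential* is a node function $y$, taken up to an additive constant. The *slack* of an arc $a=(v,w)$ is
$$\ell_a(y)=c_a+y(v)-y(w).$$
A potential is *feasible* if no slack is negative. In that case $|y(v)-y(o)|\le D$ for all $v$, and all slacks are at most $p$. The potential $\bar y$ that equals $-1/2$ at the nodes $e$ and $0$ elsewhere has all slacks at least $1/2$.

Given demands $b$ summing to zero and an optimal flow $f^*$ for them, the *gap* of any potential is
$$\operatorname{gap}(y)=c\cdot f^*-b\cdot y=\sum_a f^*_a\ell_a(y).\tag{1}$$

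A flow $f$ is *extreme* if it is optimal for the demands $\operatorname{div}f$. Equivalently, its residual network has no negative cycle, or some feasible potential has zero slack on its support. An extreme flow stays extreme when $H$ grows: give new vertices the potential $y(o)$ and new nodes $e$ the potential $y(o)-D$.

Fix an integer $h=(\log p)^{\Theta(1)}$, at least $(\log p)^2$ and large enough for the next two lemmas.

LEMMA 2.1 [18, Thm. 2.1]. *A feasible minimum cost flow problem with at most $s\le p^2$ arcs and nodes, and integer data of magnitude at most $p^{200}$, can be solved by a Las Vegas algorithm in $O(hs)$ expected time. The algorithm returns an integral optimal flow and an integral optimal potential.*

Consider a connected undirected graph with positive edge weights $w$, and write $\partial S$ for the edges leaving a node set $S$. Let $\mathcal T$ be a laminar family of proper nonempty node sets that contains the singletons and has each node in at most $h$ sets. We call $\mathcal T$ a *cut tree* if every node function $y$ can be written as
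$$y=\text{constant}+\sum_{S\in\mathcal T}d_S\frac{\mathbf 1_S}{w(\partial S)},\qquad \|d\|_1\le h\sum_{a=\{v,v'\}}w_a|y(v)-y(v')|.\tag{2}$$

LEMMA 2.2 ([12]; see also [16], [17]). *If the graph has at most $s\le p^2$ edges, with weights in $[p^{-200},p^{200}]$, such a family can be constructed in $O(hs)$ time so that it is a cut tree with probability at least $1-1/s$.*

The cited papers state the guarantee in its dual form: any demands $b$ summing to zero with $|b(S)|\le w(\partial S)$ for all $S\in\mathcal T$ can be routed with congestion at most $h$. By linear programming duality, the least $\|d\|_1$ in (2) is the maximum of $b\cdot y$ over these demands, so (2) follows, as in [18, § 3.2]. To obtain the stated probability on a small graph, attach $s$ pendant nodes and delete them from the sets afterward.

## 3. The scaling algorithm

The algorithm reads the capacities in base $p$, most significant digit first. *Phase* $i$ uses the demands $b^{(i)}$ given by the capacities $\lfloor u_e/p^i\rfloor$. The last phase is phase $0$.

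We pad the capacities with leading zeros and group the phases into *blocks* of $k\ge17$ phases, with $k$ to be chosen in § 7. Let $i_j$ be the last phase of block $j$. Throughout this block we use the network $H_j$ built from the arcs with $u_e\ge p^{i_j}$. An arc takes part in at most $1+(\log_p u_e)/k$ blocks. Hence, if $H_j$ has $M_j$ arcs,
$$\sum_j kM_j=O(N+km).\tag{3}$$

The algorithm keeps an integral flow $f$, initially zero, and its *imbalance* $\rho=b^{(i)}-\operatorname{div}f$. A phase starts by multiplying $f$ by $p$. It then changes each arc flow by at most $p^{15}$, so as to establish the following invariant:
$$f\text{ is extreme and }\|\rho\|_1\le p^8.\tag{4}$$
The new digits contribute at most $2mp$ to $\|\rho\|_1$, so just after the multiplication $\|\rho\|_1\le2p^9$.

At that moment, call an arc *abundant*, as in [14], [15], if its flow is at least $\Lambda=p^{16}$. An abundant arc stays abundant in later phases. Put
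$$\hat f_a=\min\{f_a,\Lambda\},\qquad b=\rho+\operatorname{div}\hat f.$$
Then $\|b\|_1\le p^{18}$. All gaps in the phase refer to these demands $b$. There are two ways to complete the phase.

*Exact step.* Use Lemma 2.1 to find a minimum cost arc function $g$ with $\operatorname{div}g=\rho$, $g\ge-\hat f$, and $|g_a|\le p^{10}$. Add $g$ to $f$.

*Repair*$(y)$. A rejection undoes all changes made by the step.

1. Reject unless $y$ is feasible and $\sum_a\hat f_a\ell_a(y)\le2p^{10}$.
2. Let $Z=\{a:\ell_a(y)\le p^{-2}\}$. Set the flow outside $Z$ to zero.
3. Find the strong components of the graph formed by $Z$ and the reversals of the abundant arcs. An arc of $Z$ joining different components is *crossing*.
4. Contract the components. Using Lemma 2.1, send a maximum flow from components with a surplus to components with a deficit. A crossing arc has capacity $p^{13}$ forward and $\min\{f_a,p^{13}\}$ backward. Omit isolated components from this computation.
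5. Within each component, move all imbalance to one node along an in-tree and an out-tree. Reject if now $\|\rho\|_1>p^8$.

LEMMA 3.1. *An exact step takes $O(hM)$ expected time and leaves $f$ extreme with $\rho=0$.*

*Proof.* Decompose the difference between an optimal flow for $b$ and $\hat f$ into paths and cycles. Since $\hat f$ is extreme, the cycles have nonnegative cost and can be dropped. The paths carry at most $\|\rho\|_1$ in total. Thus the bounds $|g_a|\le p^{10}$ do not affect the optimum, and $\hat f+g$ is optimal for $b$. It has the same support as $f+g$. □

LEMMA 3.2. *A repair that does not reject establishes (4) and changes each arc flow by at most $p^{15}$. If $y$ is feasible and $\operatorname{gap}(y)\le p^5$, the repair does not reject. For potentials with $O(\log p)$-bit entries, its expected time is $O(M)$ plus $O(h)$ per crossing arc.*

*Proof.* Step 1 ensures that step 2 removes at most $2p^{12}$ units of flow and touches no abundant arc. Hence $\|\rho\|_1\le p^{13}$ after step 2, and $\|\rho\|_1\le3p^{14}$ after step 4. This bounds all changes and shows that flows stay nonnegative. The final support lies in $Z$, so a simple residual cycle costs at least $-p\cdot p^{-2}>-1$. Costs are integers, so $f$ is extreme.

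Now suppose that $y$ is feasible with gap at most $p^5$. Let $y^\circ$ be a feasible potential with zero slack on the support of $\hat f$. Then
$$\sum_a\hat f_a\ell_a(y)=(b-\rho)\cdot(y^\circ-y)\le\operatorname{gap}(y)+2D\|\rho\|_1\le2p^{10},$$
so step 1 does not reject.

By (1), an optimal flow $f^*$ has at most $p^7$ units outside $Z$. Changing the crossing arcs by $f^*-\hat f$ would therefore leave component imbalances of total magnitude at most $2p^7$. The limit $p^{13}$ is at least the total surplus, so it does not affect the maximum flow value in step 4. By the max-flow min-cut theorem, step 4 minimizes the total magnitude of the component imbalances over all changes that keep the crossing flows nonnegative. Thus step 5 does not reject.

Every step other than the maximum flow computation takes $O(M)$ time. □

Phase $0$ always uses an exact step. Its result $f^{\mathrm{fin}}$ is therefore optimal for the full problem. Summing the changes made from phase $i$ onward shows that, just after the multiplication in phase $i$,
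$$|f^{\mathrm{fin}}_a/p^i-f_a|\le2p^{15}\le\Lambda/2.\tag{5}$$

As in [1, § 6], no long numbers need be manipulated. The algorithm stores $\rho$, $\hat f$, and a record of the changes made in each phase. Each of these numbers occupies $O(1)$ words. At the end it assembles $f^{\mathrm{fin}}$ from the records by propagating carries from the least significant digit. All this bookkeeping is within the bound (3).

Exact steps alone give a running time of $O(h(N+km))$. To remove the factor $h$, we must find suitable potentials for repairs in $O(M)$ time per phase.

## 4. Use of analytic centers

The logarithmic barrier at an analytic center is a familiar measure of progress in cutting plane methods [3]. We use it to measure progress across blocks. Let $\Gamma=p^{20}$. For an arc set $A$ and a potential with positive slacks, define
$$\Phi_{H,A}(y)=\sum_{a\in H}\ln\frac p{\ell_a(y)}+\Gamma\sum_{a\in A}\ell_a(y).$$
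Let $\Phi(H,A)$ be its minimum. All terms are nonnegative, so $\Phi(H,A)$ is nondecreasing in both $H$ and $A$. If some feasible potential has zero slack on $A$, mixing it with a fraction $p^{-22}$ of $\bar y$ gives
$$\Phi(H,A)\le1+24M\ln p\le p^2.\tag{6}$$

Let $\varepsilon$ be an inverse power of $\log p$, up to a constant factor, with $\varepsilon\le1/8$. We fix it in § 6.

LEMMA 4.1. *Given $H$ and $A$, in $O(h^2M/\varepsilon)$ expected time one can find a potential $y^0$ with $O(\log p)$-bit entries and slacks $\ell^0_a\ge p^{-24}$, together with numbers $x_a$, such that $1-\varepsilon\le x_a\ell^0_a\le1$ and*
$$\sum_a(x_a-\Gamma\mathbf 1_A(a))(\ell_a(y)-\ell^0_a)=0\quad\text{for every }y.\tag{7}$$

*Proof.* Choose multiples of $p^{-30}$,
$$1/(2p)=\beta_0<\beta_1<\dots<\beta_J=p^{23},$$
with consecutive ratios at most $1+\varepsilon/2$ and $J=O(\varepsilon^{-1}\log p)$. Put $\beta_{-1}=0$. Let $s_j$ be $1/\beta_j$ rounded down to a multiple of $p^{-30}$.

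Replace each arc $a$ by copies $0,\dots,J$, where copy $j$ has capacity $\beta_j-\beta_{j-1}$ and cost $c_a-s_j$. Scale to integers and apply Lemma 2.1 to the demands $\Gamma\operatorname{div}\mathbf 1_A$, which are feasible. Let $x_a$ be the total flow on the copies of $a$, and let $y^0$ be the optimal potential. Since $x-\Gamma\mathbf 1_A$ has zero divergence, (7) holds.

If $j$ is the last copy of $a$ carrying flow, then $\ell^0_a\le s_j$ and $x_a\le\beta_j$. Hence $x_a\ell^0_a\le1$. If $\ell^0_a<0$, then $x_a=p^{23}$. It follows that, for either sign of $\ell_a^0$, the term of $a$ in (7) at $y=\bar y$ is at least $x_a/4-2\Gamma p$. Thus $\sum_ax_a\le8p^{22}$.

Every arc therefore has a first unsaturated copy $j$, and $\ell^0_a\ge s_j\ge p^{-24}$. In particular $y^0$ is feasible, so $\ell^0_a\le p<s_0$ and $j\ge1$. Finally, $x_a\ell^0_a\ge\beta_{j-1}s_j\ge1-\varepsilon$. □

Let $A_j$ be the set of abundant arcs in the first phase of block $j$. We apply Lemma 4.1 once to $(H_j,A_j)$ and call $y^0$ the *center* of the block.

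LEMMA 4.2. *In a repair that passes step 1, every crossing arc has $\ell_a(y)<\ell^0_a/3$.*

*Proof.* Add to $H_j$ the reversals of $A_j$, with negated costs. This network has no negative cycle, since $f$ is extreme.

Suppose $a$ lies on a simple cycle of cost zero. The slacks of the forward arcs of this cycle have the same sum as the slacks of its reversed arcs. By step 1 this sum is at most $2p^{10}/\Lambda<p^{-2}$. The whole cycle thus lies in one component, and $a$ is not crossing.

A crossing arc $a$ therefore lies on no such cycle. By integrality, lowering its cost by one creates no negative cycle. Hence some feasible $y'$ has zero slack on $A_j$ and $\ell_a(y')\ge1$. Applying (7) to $y'$ gives $x_a\le\sum_{a'}x_{a'}\ell^0_{a'}\le p$. So $\ell^0_a\ge1/(2p)>3p^{-2}\ge3\ell_a(y)$. □

Call a phase *easy* if there is a feasible potential $y^*$, with slacks $\ell^*$, such that
$$\operatorname{gap}(y^*)\le p^3,\qquad\sum_a|\ell^*_a/\ell^0_a-1|\le K_0:=5\varepsilon M.\tag{8}$$
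Otherwise call it *hard*. This depends only on the state at the start of the phase.

LEMMA 4.3. *In every execution, the sum of $M$ over the hard phases is $O(km\varepsilon^{-2}\log p)$.*

*Proof.* Let $E_j=\{a:f^{\mathrm{fin}}_a\ge p^{i_j}\}$. These arcs belong to $H_j$, and (6) applies to $E_j$ because $f^{\mathrm{fin}}$ is optimal. By (5) and $k\ge17$, we have $E_{j-2}\subseteq A_j\subseteq E_j$. Therefore
$$0\le\Delta_j:=\Phi(H_j,E_j)-\Phi(H_j,A_j)\le\Phi(H_j,E_j)-\Phi(H_{j-2},E_{j-2}),$$
where the last term is zero for $j\le2$. Thus $\sum_j\Delta_j=O(m\log p)$. It suffices to prove that every phase of block $j$ is easy if $\Delta_j\le\varepsilon^2M_j$.

Let $y^*$ minimize $\Phi_{H_j,E_j}$, and put $\theta_a=\ell^*_a/\ell^0_a-1$. For $\theta>-1$,
$$\theta-\ln(1+\theta)\ge\tfrac14\min\{\theta^2,|\theta|\}\ge2\varepsilon|\theta|-4\varepsilon^2.$$
Using (7), we obtain
$$\Delta_j\ge\Phi_{H_j,A_j}(y^*)-\Phi_{H_j,A_j}(y^0)=\sum_a\bigl(x_a\ell^0_a\theta_a-\ln(1+\theta_a)\bigr)\ge\varepsilon\sum_a|\theta_a|-4\varepsilon^2M_j.$$
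This proves the second inequality of (8).

For the first, consider phase $i$ of the block and put $\tilde f=f^{\mathrm{fin}}/p^i-f+\hat f$ on $H_j$. By (5),
$$0\le\tilde f_a\le\min\{2\Lambda,f^{\mathrm{fin}}_a/p^i\}.$$
Truncating or omitting an original arc causes an error of at most one at each of two nodes, so $\|\operatorname{div}\tilde f-b\|_1\le2m\le p$. For every feasible $y$, it follows that
$$b\cdot(y-y^*)\le\sum_a\tilde f_a\ell^*_a+2Dp.$$
By (6), the slacks $\ell^*_a$ on $E_j$ sum to at most $p^{-18}$, so these arcs contribute at most one. Every other arc has $\tilde f_a<1$ and contributes at most $p$. Hence $\operatorname{gap}(y^*)\le p^3$. □

## 5. Local convex minimization

The method of this section adapts that of Wice [18, § 4], which builds on linear coupling [2] and on stored slopes [7]. Adding the error of the stored tangents to the objective, doubling the sampled correction, and returning a random iterate are his ideas. His procedure takes time near-linear in the size of the graph. We need a time bound independent of that size, apart from logarithms. We obtain it by leaving a coordinate untouched until an appreciable slope acts on it.

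Consider a function
$$P(v)=P_0+g\cdot v+\sum_a\varphi_a(t_a),\qquad t=Bv.$$
Let $K\ge1$. Let $\kappa$ be an integer exceeding a large constant, $\ln(4K+1)$, and the logarithms of the dimensions of $B$. We assume the following.

* **(C1)** Rows and columns are joined by positively weighted *links*. The total weight $\bar B_{ai}$ of links between row $a$ and column $i$ is at least $|B_{ai}|$. The links of a column weigh at most one in total, and a row has at most $\kappa$ links.
* **(C2)** Each $\varphi_a$ is nonnegative and convex, its derivative is locally Lipschitz, and $\varphi_a''\le\kappa(1+|\varphi_a'|)$ almost everywhere.
* **(C3)** We have $P(0)\le K$ and $\|g\|_1\le K$. For every $v$, we have $P(v)\ge0$ and
$$\sum_a\bigl(\varphi_a(t_a)+|\varphi'_a(t_a)|\bigr)\le\kappa(P(v)+\|v\|_1+K).$$
* **(C4)** In $\kappa^{O(1)}$ time we can evaluate $g_i$ or $\varphi'_a$, list the links and entries of a row, or sample a link of a column by weight. The links of a column above a given weight can be listed in $\kappa^{O(1)}$ time each. The rows with $\varphi'_a(0)\ne0$ and the columns with $|g_i|\ge\kappa^{-2}$ can be listed in $K\kappa^{O(1)}$ time.

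Fix a point $v^*$, unknown to the algorithm, with $\|v^*\|_1\le K$ and $P(v^*)\le K$. Our aim is to make
$$T(v)=\nabla P(v)\cdot(v-v^*)$$
small. Convexity gives $T(v)+K\ge P(v)\ge0$.

The algorithm keeps vectors $v$ and $\omega$, and sets $z_i=\sinh\omega_i$. It stores a point $\bar t_a$ for each row and the slope $s_a=\varphi_a'(\bar t_a)$. Initially $v$, $\omega$, and $\bar t$ are zero. To *refresh* row $a$ is to set $\bar t_a=t_a$. Write
$$\delta_a=\varphi_a'(t_a)-s_a,\qquad\sigma_i=|g_i|+\sum_{a\text{ linked to }i}|s_a|.$$

Column $i$ becomes permanently *active* when $\sigma_i\ge\kappa^{-2}$. An inactive column has rate $q_i=0$. An active column has rate
$$q_i=\kappa^{33}(1+\sigma_i+|z_i|+|\bar v_i|),$$
where $\bar v_i$ is the value of $v_i$ just after its latest move, or zero before its first.

*Move*$(i)$.

1. Choose a link of column $i$ with probability equal to its weight, and no link with the remaining probability.
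2. Let $\hat g=g_i+\sum_aB_{ai}s_a$. If a link to row $a$ was chosen, add $2\delta_aB_{ai}/\bar B_{ai}$ to $\hat g$.
3. Add $\xi=-\hat g/q_i$ to both $v_i$ and $\omega_i$.
4. Let $2^j$ be the largest power of two dividing the number of moves of $i$ so far. Refresh every row joined to $i$ by a link of weight at least $2^{-j}$.

Let $L=\lceil2\kappa^{57}K\rceil$ and $\gamma=1/L$. The algorithm performs $\kappa^3L$ iterations and returns the trial point of one chosen uniformly at random.

*Iteration.* Replace $v$ by $(v+\gamma z)/(1+\gamma)$. This is the *drift*, and the result is the *trial point*. Then take at most one action. For each $i$, with probability $\gamma q_i$ perform move$(i)$. With a further probability $\gamma q_i$, sample a link of $i$ as in step 1 and refresh its row.

The algorithm gives up if $\sum_iq_i>L/2$ or if a slope or coordinate exceeds $L$ in magnitude.

For the analysis, let
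$$R_a=\varphi_a(t_a)-\varphi_a(\bar t_a)-s_a(t_a-\bar t_a)\ge0,\qquad\tilde P=P+\sum_aR_a.$$
For fixed stored points, $\tilde P$ is convex. A refresh sets one $R_a$ to zero, and in a move $\mathbb E\hat g=\partial_i\tilde P$. Define
$$\Psi=\tilde P(v)+\sum_i(\cosh\omega_i-1-v_i^*\omega_i)+\frac18\sum_{\text{past moves}}q\xi^2+\kappa K,$$
where each past move is counted with its rate at that time. Initially $\Psi\le2\kappa K$. The inequality $|x\omega|\le\frac12(\cosh\omega-1)+|x|\ln(4|x|+1)$ gives
$$\Psi\ge P(v)+\frac12\sum_i(\cosh\omega_i-1)+\frac18\sum_{\text{past moves}}q\xi^2\ge0.\tag{9}$$

Put $\eta=\kappa^{-30}$. An iteration is *regular* if it and all earlier iterations satisfy two conditions: $\Psi\le\kappa^5K$ at the start, and after the drift no coordinate has drifted more than $\eta$ since its latest move. Regularity is determined before the random choices of the iteration.

LEMMA 5.1. *In a regular iteration, $|\xi|\le\eta$ and $|t_a-\bar t_a|\le4\kappa\eta$ throughout. Consequently $\varphi_a''\le2\kappa(1+|s_a|)$ on the range involved, and*
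$$|\delta_a|\le8\kappa^2\eta\,\bigl(1+\min\{|s_a|,|\varphi'_a(t_a)|\}\bigr).\tag{10}$$
*Moreover, the trial point has $\|v\|_1\le\kappa^{20}K$, and the algorithm does not give up.*

*Proof.* We use induction on the iterations. Consider a link of weight $w$ between $a$ and $i$. By step 4, the time since $a$ was refreshed includes at most $2/w$ moves of $i$ and at most $2/w$ periods of drift between moves. The link thus contributes at most $4\eta$ to $|t_a-\bar t_a|$. By (C2), $1+|\varphi'_a|$ varies by less than a factor of two over a distance $4\kappa\eta$. This proves (10) at the trial point. Hence $|\hat g|\le2(1+\sigma_i)$ and $|\xi|\le2\kappa^{-33}\le\eta$, and the same argument covers the move.

By induction, $O(\kappa^{24}K)$ columns have ever moved. If $e=\cosh\omega-1$, then $|\sinh\omega|\le e+\sqrt{2e}$. So (9) and the Cauchy–Schwarz inequality give $\|z\|_1=O(\kappa^{15}K)$ at all times so far. They also give
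$$\sum_{\text{past moves}}|\xi|\le\bigl(\kappa^3L\cdot8\kappa^5K/\kappa^{33}\bigr)^{1/2}=O(\kappa^{16}K).$$
A drift is a convex combination, so $\|v\|_1=O(\kappa^{16}K)$. Each drift has length $\gamma\|z-v\|_1$. The total $\ell_1$ length $\Pi$ of the path of $v$ is therefore $O(\kappa^{19}K)$. By (C1), the path lengths $\Pi_a$ of the $t_a$ sum to at most $\Pi$.

By (C2), at all times $\min\{1,|s_a|\}\le|\varphi'_a(0)|+2\kappa\Pi_a$. Using (C3) at $0$, the number of active columns is at most
$$\kappa^2\bigl(K+\kappa(2\kappa K+2\kappa\Pi)\bigr)=O(\kappa^{23}K).$$
Also $|s_a|\le2|\varphi_a'(t_a)|+2\kappa\Pi_a$, so (C3) and (9) at the start of the iteration give $\sum_i\sigma_i=O(\kappa^{21}K)$. Finally, $\sum_i|\bar v_i|\le\Pi$. Thus $\sum_iq_i=O(\kappa^{56}K)\le L/2$, and all slopes and coordinates are below $L$. □

LEMMA 5.2. *In a regular iteration with trial point $v$, the conditional expected increase in $\Psi$ is at most*
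$$-\gamma\bigl((1-\kappa^{-26})T(v)-3K/\kappa^2\bigr).$$

*Proof.* All derivatives are taken at the trial point. The drift changes $v$ by $\gamma(z-v)$. By convexity it increases $\tilde P$ by at most $\gamma\nabla\tilde P\cdot(z-v)$.

By Lemma 5.1, move$(i)$ increases $\Psi$ by at most
$$\xi(\partial_i\tilde P+z_i-v^*_i)+\bigl(2\kappa(1+\sigma_i)+1+|z_i|+q_i/8\bigr)\xi^2.$$
The coefficient of $\xi^2$ is at most $q_i/4$, and
$$\mathbb E\hat g^2\le(\partial_i\tilde P)^2+4\sum_a\bar B_{ai}\delta_a^2.$$
The moves of an active column $i$ therefore contribute at most
$$-\gamma\,\partial_i\tilde P\,(z_i-v_i^*)+\gamma\sum_a\bar B_{ai}\delta_a^2$$
in expectation.

The curvature bound in Lemma 5.1 implies $R_a\ge\delta_a^2/(4\kappa(1+|s_a|))$. Thus $q_iR_a\ge\delta_a^2$ for every row linked to $i$. The random refreshes from column $i$ remove $\gamma q_i\sum_a\bar B_{ai}R_a$ in expectation, which cancels the second term.

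An inactive column has $z_i=0$ and, by (10), $|\partial_i\tilde P|\le2\kappa^{-2}$. The total expected increase is therefore at most
$$-\gamma\nabla\tilde P\cdot(v-v^*)+2\gamma K/\kappa^2.\tag{11}$$

With $t^*=Bv^*$, we have $\nabla\tilde P\cdot(v-v^*)=T(v)+\sum_a\delta_a(t_a-t_a^*)$. To bound the last sum, put
$$D_a=\varphi_a(t^*_a)-\varphi_a(t_a)+\varphi'_a(t_a)(t_a-t^*_a)\ge0.$$
Then $\sum_aD_a=P(v^*)-P(v)+T(v)\le T(v)+K$. Applying (C3) at $v$ and at $v^*$ gives
$$\sum_a(1+|\varphi_a'(t_a)|)|t_a-t_a^*|\le\|v-v^*\|_1+\sum_a\bigl(D_a+\varphi_a(t_a)+\varphi_a(t_a^*)\bigr)=O(\kappa)\bigl(T(v)+K+\kappa^{20}K\bigr).$$
By (10), $|\sum_a\delta_a(t_a-t_a^*)|\le\kappa^{-26}(T(v)+K)+\kappa^{-6}K$. Substituting in (11) proves the lemma. □

THEOREM 5.3. *Under (C1)–(C4), the algorithm takes $K\kappa^{O(1)}$ time. For each $v^*$ with $\|v^*\|_1\le K$ and $P(v^*)\le K$, there is an event $\mathcal E$ of probability at least $1-1/\kappa$ on which it returns a point $v$, and $\mathbb E[T(v)\mathbf 1_{\mathcal E}]\le K/\kappa$.*

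*Proof.* Choose the output iteration in advance and stop there. For the analysis, let the process run on, and let $\mathcal E$ be the event that the chosen iteration is regular. Summing Lemma 5.2 over the regular iterations and using $\Psi\ge0$ gives
$$(1-\kappa^{-26})\mathbb E[T(v)\mathbf 1_{\mathcal E}]\le2\kappa K/\kappa^3+3K/\kappa^2.$$
This proves the bound on the expectation.

Since $T\ge-K$, the expected value of $\Psi$ after the last regular iteration is at most $3\kappa^3K$. The first regularity condition therefore fails with probability at most $3/\kappa^2$.

For the second condition, put $x=|z_i|+|\bar v_i|$ after a move of $i$. Until the next such move, each iteration drifts $v_i$ by at most $\gamma x$ and moves $i$ with probability at least $\gamma\kappa^{33}x$. The drift exceeds $\eta$ first with probability at most $e^{1-\kappa^3}$. There is no drift before the first move. A union bound over at most $\kappa^3L$ moves now gives $\Pr(\mathcal E)\ge1-1/\kappa$.

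The drift is implicit, since $v_i-z_i$ decays geometrically between moves of $i$. We keep the rows and columns touched so far, and the rates, in balanced search trees. A refresh updates $\sigma_i$, $q_i$, and $\sum_aB_{ai}s_a$ for at most $\kappa$ columns. Step 4 refreshes at most $2^j$ rows, which is $O(\log L)$ per move on average. This gives the time bound.

Exact real arithmetic is unnecessary. Store $\omega$, $\bar v$, and $\bar t$ with $\kappa^2$ fractional bits, and evaluate functions and probabilities to that accuracy. In regular iterations all values and derivatives used are $(\kappa K)^{O(1)}$. Rounding thus changes each estimate by at most $2^{-\kappa^2+O(\kappa)}$ per iteration. The estimates absorb this; in particular, the proof of Lemma 5.2 leaves more than $\gamma K/(2\kappa^2)$ unused. □

## 6. The local search algorithm

We now find a potential for the repair in an easy phase. Fix $y^*$ as in (8). If $K_0\le1/2$, then $\ell^0\le2\ell^*$, so (1) gives $\operatorname{gap}(y^0)\le2p^3$ and we return $y^0$. Assume henceforth that $K_0>1/2$.

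Once per block, we apply Lemma 2.2 to $H$ with weights $w_a=1/\ell^0_a$. For each set $S$ of the resulting family $\mathcal T$, we store $\partial S$ sorted by weight, with prefix sums. This takes $O(h^2M)$ time. In this section we assume that $\mathcal T$ is a cut tree.

A vector $d$ indexed by $\mathcal T$ represents the potential
$$y^0+\sum_Sd_S\mathbf 1_S/w(\partial S).$$
By (2) and (8), $y^*$ is represented by some $d^*$ with $\|d^*\|_1\le K_1:=hK_0$.

To keep the search near the center, we penalize $d$. Put $\mu=1/(200h)$. Let $\chi(x)=x^2/(2\mu)$ for $|x|\le\mu$ and $\chi(x)=|x|-\mu/2$ otherwise, and write $\chi(d)=\sum_S\chi(d_S)$.

LEMMA 6.1. *For any $d$, at most $8\chi(d)$ arcs have $\ell_a<\ell_a^0/2$. They can be listed in $(\|d\|_1+|\operatorname{supp}d|)h^{O(1)}$ time.*

*Proof.* The relative change in the slack of $a$ is at most $\sum_{S:a\in\partial S}|d_S|w_a/w(\partial S)$. This sum has at most $2h$ terms, and those with $|d_S|\le\mu$ total at most $1/100$. The other terms, summed over all arcs, total at most $2\chi(d)$. This proves the count.

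An arc in question has a term of size at least $1/(4h)$. There are at most $4h\|d\|_1$ such terms, and the sorted lists supply them. □

The search starts with $d=0$ and a multiplier $F=p^{-20}$. It performs *stages* while $F<p^{-4}$, multiplying $F$ by $5/4$ after each. There are at most $50\log_2p\le h$ stages.

Let $\ell$ be the slacks at the start of a stage, and put
$$r_a=\min\{\ell_a,\ell^0_a/2\},\qquad W=\{a:\ell_a<\ell^0_a/2\},\qquad\Xi=F\operatorname{gap}+80\chi(d).$$
The sets of $\mathcal T$ are poor coordinates for the arcs of $W$, whose slacks may be very small. We therefore build new coordinates on the part of $\mathcal T$ above these arcs, much as Mądry [13] recurses on the core of a tree with extra edges.

The *core* consists of the sets of $\mathcal T$ that contain an end of an arc of $W$. It has at most $2h|W|$ members. Let $S^+$ denote the parent of $S$, taking the whole node set as the top. The *core graph* has the core sets and the top as its nodes. It has an edge $\{S,S^+\}$ of weight $w(\partial S)$ for each core set $S$. For each $a\in W$ it has an edge of weight $1/r_a$ between the singletons of the ends of $a$. Denote these weights by $w'$.

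Put $K=h^5K_1$ and $\kappa=h^5$. A stage consists of the following steps.

*Step 1 (coordinates).* If $W$ is nonempty, apply Lemma 2.2 with $s=\lceil K\rceil$ to the core graph. Each set $X$ of the resulting family gives a *direction* in $d$-space. Its entry at a core set $S$ is
$$\frac{w(\partial S)\,(\mathbf 1_X(S)-\mathbf 1_X(S^+))}{3w'(\partial X)},$$
and its other entries are zero. Each noncore set gives a direction equal to one third of its unit vector. For a vector $v$ of coefficients, let $d'$ be $d$ plus the corresponding combination of directions. Let $\ell'$ be the slacks at $d'$, and let $\tau_a=\ell_a'/r_a$.

*Step 2 (minimization).* Apply the algorithm of § 5 to
$$P(v)=F\operatorname{gap}(d')+80\chi(d')+\sum_a\psi_a(\tau_a).$$
Here $\psi_a$ vanishes for large arguments, and $-\psi_a'(\tau)=\alpha_a(\tau)+\pi(\tau)$, where
$$\alpha_a(\tau)=\Bigl(\frac1{\max\{\tau,1/4\}}-\frac{2r_a}{\ell_a^0}\Bigr)^+,\qquad\pi(\tau)=\bigl(e^{h(1/2-\tau)}-1\bigr)^+.$$
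Both functions vanish unless $\ell_a'<\ell_a^0/2$. The rows of $B$ give the changes in the $d'_S$ and the $\tau_a$. The unknown constant in the gap is never used.

*Step 3 (cleaning).* Set to zero each noncore entry of $d'$ of magnitude at most $\mu$. The result is the next $d$.

Let $v^*$ be coefficients of least $\ell_1$ norm for which $d'=(d+d^*)/2$. For any $v$, define
$$Y=F\operatorname{gap}(d')+72\chi(d')+\sum_a\frac{\alpha_a(\tau_a)\ell_a^*}{2r_a}+\sum_a\pi(\tau_a)(\tfrac12-\tau_a).$$
Our choice of $\varepsilon$ will ensure that $K\le M\le p$.

LEMMA 6.2. *Suppose a stage starts with positive slacks and $\Xi\le p$. Then for every $v$,*
$$0\le Y\le T(v)+\Xi/2+41K_1.\tag{12}$$
*If $Y\le h^2K_1$ at the returned point, the next stage starts with slacks $\ell''_a\ge r_a/5$ and*
$$\Xi_{\mathrm{next}}\le1.4Y,\qquad\sum_a\ell_a^*(1/\ell_a''-4/\ell_a^0)^+\le4Y.\tag{13}$$

*Proof.* Put $\nu_a=Ff_a^*r_a\ge0$. By (1),
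$$F\operatorname{gap}(d')=\sum_a\nu_a\tau_a,\qquad\sum_a\nu_a\le\Xi\le p.\tag{14}$$
For $\tau\le1/4$ we have $\pi(\tau)\ge p^3$ and $|\tau|\le1/2-\tau$. Hence $\nu_a\tau_a+\pi(\tau_a)(1/2-\tau_a)$ is always nonnegative, and it exceeds $p$ if $\tau_a\le1/4$. In particular $Y\ge0$.

By convexity, the first two terms of $P$ contribute to $T(v)$ at least
$$F\operatorname{gap}(d')+80\chi(d')-\tfrac12\bigl(\Xi+F\operatorname{gap}(y^*)+80K_1\bigr).$$
Here $F\operatorname{gap}(y^*)\le1\le K_1$. At $v^*$, the value of $\tau_a$ is $\tau_a^*=(\ell_a+\ell_a^*)/(2r_a)$, which is at least $1/2$ and at least $\ell_a^*/(2r_a)$. Arc $a$ contributes $(\alpha_a+\pi)(\tau_a^*-\tau_a)$ to $T(v)$. Since $\alpha_a\tau_a\le1$, Lemma 6.1 gives $\sum_a\alpha_a\tau_a\le8\chi(d')$. Adding these estimates proves (12).

If $Y\le h^2K_1\le p$, then every $\tau_a$ exceeds $1/4$. Cleaning does not affect the arcs of $W$, whose ends lie only in core sets. Any other arc has $\ell'_a>\ell^0_a/8$, and cleaning changes its slack by at most $\ell_a^0/100$. Thus every slack changes by at most eight percent, and by (1) so does the gap. Cleaning does not increase $\chi$. Since $(5/4)(1.08)$ and $80/72$ are both below $1.4$, the bounds on $\ell''$ and $\Xi_{\mathrm{next}}$ follow. Finally, $(1/\ell''_a-4/\ell_a^0)^+\le2\alpha_a/r_a$, which completes (13). □

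Call a stage *sound* if its core family is a cut tree (or $W$ is empty), the event of Theorem 5.3 occurs, and $Y\le h^2K_1$.

LEMMA 6.3. *If all earlier stages are sound and the current core family is a cut tree (or $W$ is empty), then $P$ and $v^*$ satisfy the hypotheses of Theorem 5.3. After $O(M)$ preparation per phase, the stage takes $K_0h^{O(1)}$ time.*

*Proof.* In the first stage, $\Xi\le2D\|b\|_1p^{-20}\le1$. Lemmas 6.1 and 6.2 thus give $\Xi,|W|=O(h^2K_1)$ in this and all earlier stages. They also give $r_a\ge p^{-150}$. The core graph therefore meets the size and weight limits of Lemma 2.2.

Nonzero entries of $d$ of magnitude at most $\mu$ occur only in the preceding core. Hence $\|d\|_1=O(h^2K_1)$ and $|\operatorname{supp}d|=O(h^3K_1)$. By (8) and (13),
$$\sum_{a\in W}\ell_a^*/\ell_a\le4h^2K_1+4(|W|+K_0)=O(h^2K_1).$$

*The comparison point.* The noncore entries of $(d^*-d)/2$ are represented directly. For the core entries, define $\zeta$ on the core graph by
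$$\zeta(S)-\zeta(S^+)=\frac{d_S^*-d_S}{2w(\partial S)}.$$
Its weighted variation is at most
$$\tfrac12\|d^*-d\|_1+\tfrac12\sum_{a\in W}|\ell^*_a-\ell_a|/\ell_a=O(h^2K_1).$$
Applying (2) to $\zeta$ gives $\|v^*\|_1=O(h^3K_1)\le K$.

At $0$ and at $v^*$, every $\tau_a\ge1/2$, so $\psi_a\le\ln(\ell_a^0/r_a)\le h$. By Lemma 6.1 and convexity, $P(0)$ and $P(v^*)$ are $O(h^3K_1)\le K$.

*Condition (C1).* Give a direction $\theta$ the following links:

* a link of weight $|\theta_S|$ to each row $S$ with $\theta_S\ne0$;
* a link of weight $|B_{ai}|$ to each affected row $a\in W$;
* for each $S$ with $\theta_S\ne0$ and each $a\in\partial S$, a link of weight $2|\theta_S|w_a/w(\partial S)$ to row $a$.

The first two kinds weigh $1/3$ together, and the third weighs at most $2/3$. The third kind covers the entries for $a\notin W$, since there $1/r_a=2w_a$. Each set is affected by at most $2h$ directions, and each arc leaves at most $2h$ sets of $\mathcal T$. A row thus has at most $6h^2$ links.

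*Condition (C2).* We have $80\chi''\le80/\mu=O(h)$ and $\psi_a''\le(h+16)(1+|\psi_a'|)$.

*Condition (C3).* By (14), $g_i=\sum_a\nu_aB_{ai}$, so $\|g\|_1\le6h^2\Xi\le K$. For $\tau<0$ we have $\psi_a(\tau)\ge2p|\tau|$. Hence (14) also gives
$$P\ge80\chi(d')+\tfrac12\sum_a\psi_a\ge0.$$
The inequality $e^x-1\le2(e^x-1-x)+2$ shows that each nonzero arc slope is at most $6+2h\psi_a$. By Lemma 6.1, the arc slopes total $O(h)P$. The slopes of the set rows total $O(h)(\|d\|_1+\|v\|_1)$.

*Condition (C4).* The linear coefficient of a direction $\theta$ is
$$-F\sum_S\theta_Sb(S)/w(\partial S).$$
Since $\mathcal T$ is laminar, it has $O(M)$ sets. Once per phase, in $O(M)$ time, we compute all $b(S)$ and build a heap with keys approximating $|b(S)|/w(\partial S)$ within a factor of two. The heap lists the large noncore coefficients in time proportional to $\kappa^2K$ plus the size of the core.

The core directions and their links of the first two kinds are constructed explicitly. To sample a link of the third kind, choose $S$ and then search the prefix sums of $\partial S$. To list the heavy links, order the sets of each direction by their heaviest links and use the sorted boundaries. The rows with nonzero initial slope belong to $W$ or to $\operatorname{supp}d$, and Lemma 6.1 lists $W$. All this takes $K_0h^{O(1)}$ time, as does the minimization. □

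Let $c_1\ge7$ be a constant such that all stages together take at most $K_0h^{c_1}$ time as long as they are sound. This constant does not depend on $\varepsilon$. We now fix
$$\varepsilon=h^{-c_1}/5,$$
so that $K_0h^{c_1}=M$ and $K=h^6K_0\le M$. The search gives up if it exceeds its time allowance or cannot carry out a step.

THEOREM 6.4. *After the preparation for the block, the local search takes $O(M)$ time. If the phase is easy and $\mathcal T$ is a cut tree, then with probability $1-O(1/h)$ it returns a feasible $y$ with $O(\log p)$-bit entries and $\operatorname{gap}(y)\le p^5$, for which at most $M/h$ arcs have $\ell_a(y)<\ell_a^0/3$.*

*Proof.* Let $e_j$ be the expectation of $\Xi$ at the start of stage $j$, counted as zero if an earlier stage is unsound. Count $Y$ as zero unless the earlier stages are sound and the first two conditions of soundness hold in stage $j$. Theorem 5.3 and (12) give
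$$\mathbb EY\le e_j/2+42K_1,$$
because $K/\kappa=K_1$. By (13), $e_{j+1}\le0.7e_j+59K_1$. Since $e_1\le K_1$, every $e_j\le200K_1$, and so $\mathbb EY\le142K_1$.

By Markov's inequality, Lemma 2.2, and Theorem 5.3, stage $j$ is the first unsound stage with probability $O(h^{-2})$. All stages are therefore sound with probability $1-O(1/h)$.

In that case the final $d$ has $\Xi\le1.4h^3K_0\le M/h$ and $F\ge p^{-4}$. Its gap is at most $p^5/2$. By Lemma 6.1, at most $M/h$ arcs have slack below $\ell_a^0/2$. Round each nonzero $d_S/w(\partial S)$ to a multiple of $p^{-200}$, which changes every slack by less than one percent. One pass down $\mathcal T$ then computes $y$ in $O(M)$ time. □

## 7. The total running time

The complete algorithm is the scaling algorithm of § 3 with block length $k=\lceil h^2/\varepsilon\rceil$.

*Block.* Compute the center $y^0$. If $K_0>1/2$, construct $\mathcal T$ and its boundary lists.

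*Phase* $i>0$. Run the local search and apply repair to its result. If the search gives up or the repair rejects, perform an exact step.

*Phase* $0$. Perform an exact step.

THEOREM 7.1. *There is a constant $c$ such that, in the semilogarithmic model, a Las Vegas algorithm finds a maximum flow in any network with integer capacities in*
$$O(N+m(\log n)^c)$$
*expected time. In particular, the expected time is $O(m\log_nU+m(\log n)^c)$, and it is $O(N)$ whenever $N\ge m(\log n)^c$. The same bounds hold for a minimum cost circulation with integer capacities and integer costs of magnitude $n^{O(1)}$.*

*Proof.* By Lemmas 3.1 and 3.2, every phase establishes (4) whatever the local search returns, and the last phase produces an optimal flow. The output is therefore always correct.

Preparing block $j$ takes $O(h^2M_j/\varepsilon)=O(kM_j)$ expected time. Any phase takes $O(hM)$ expected time, conditionally on the past.

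Consider an easy phase $i>0$. If $K_0\le1/2$, the repair of $y^0$ succeeds and has no crossing arcs, by Lemmas 3.2 and 4.2. Otherwise, suppose $\mathcal T$ is a cut tree. By Theorem 6.4 and the same two lemmas, with probability $1-O(1/h)$ the repair succeeds and has at most $M/h$ crossing arcs. In either case the conditional expected time of the phase is $O(M)$.

The family $\mathcal T$ of block $j$ fails to be a cut tree with probability at most $1/M_j$. It is built only if $K_0>1/2$, in which case $M_j\ge h$. Such failures thus add $O(kM_j)$ expected time per block.

By (3), all these costs total $O(N+km)$. Phase $0$ costs $O(hm)$. By Lemma 4.3, the hard phases cost $O(hkm\varepsilon^{-2}\log p)$ in expectation. Since $h$, $k$, and $1/\varepsilon$ are bounded by fixed powers of $\log p=O(\log n)$, the theorem follows. □

## 8. Remarks

A minimum cut is obtained within the same bound by searching the final residual network.

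We have made no attempt to reduce the exponent $c$, and the algorithm as described is not practical. The gain comes entirely from the number of full flow computations. If all capacities have about the same length, Lemma 4.3 shows that only polylogarithmically many phases are hard, however long the capacities are.

The theorem concerns word operations. If arithmetic on arbitrarily long numbers is charged one unit, the $O(nm)$ bound of [11], [15] is smaller than $m\log_nU$ when $\log_nU$ is much larger than $n$.

Two questions are not settled here. One is whether Theorem 7.1 holds for a deterministic algorithm. Randomness enters through Lemmas 2.1 and 2.2 as well as through § 5. The other is whether the costs may be long as well as the capacities. We use short costs to bound the feasible potentials, and hence the total growth of the barrier in (6).

## REFERENCES

[1] R. K. Ahuja, J. B. Orlin, and R. E. Tarjan, *Improved time bounds for the maximum flow problem*, SIAM J. Comput., 18 (1989), pp. 939–954.

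[2] Z. Allen-Zhu and L. Orecchia, *Linear coupling: An ultimate unification of gradient and mirror descent*, in Proc. ITCS, 2017.

[3] D. S. Atkinson and P. M. Vaidya, *A cutting plane algorithm for convex programming that uses analytic centers*, Math. Programming, 69 (1995), pp. 1–43.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proc. FOCS, 2023.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, J. ACM, 72 (2025).

[6] D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, arXiv:2510.20368, 2025.

[7] A. Defazio, F. Bach, and S. Lacoste-Julien, *SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives*, in Proc. NIPS, 2014.

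[8] J. Edmonds and R. M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, J. ACM, 19 (1972), pp. 248–264.

[9] H. N. Gabow, *Scaling algorithms for network problems*, J. Comput. System Sci., 31 (1985), pp. 148–168.

[10] A. V. Goldberg and S. Rao, *Beyond the flow decomposition barrier*, J. ACM, 45 (1998), pp. 783–797.

[11] V. King, S. Rao, and R. E. Tarjan, *A faster deterministic maximum flow algorithm*, J. Algorithms, 17 (1994), pp. 447–474.

[12] J. Li, S. Rao, and D. Wang, *Congestion-approximators from the bottom up*, in Proc. SODA, 2025.

[13] A. Mądry, *Fast approximation algorithms for cut-based problems in undirected graphs*, in Proc. FOCS, 2010.

[14] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res., 41 (1993), pp. 338–350.

[15] J. B. Orlin, *Max flows in O(nm) time, or better*, in Proc. STOC, 2013.

[16] R. Peng, *Approximate undirected maximum flows in O(m polylog(n)) time*, in Proc. SODA, 2016.

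[17] H. Räcke, C. Shah, and H. Täubig, *Computing cut-based hierarchical decompositions in almost linear time*, in Proc. SODA, 2014.

[18] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.
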